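\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ent}{\mathsf{H}}

\title{Dimension-Free Approximation Orders for Top-$k$ Mixtures of Experts:\\ The $k/\ln k$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of experts (MoE) stores many parameters and reads few of them for each input. Say that it has \emph{order} $\rho$ if $L$ experts approximate smooth functions on $[0,1]^n$ with uniform error $\mathcal{O}(L^{-\rho/n})$. Local polynomials of order $\rho$ read $\binom{n+\rho-1}{n}$ numbers per input. We show that this dependence on the dimension can be removed. In every dimension there is a top-$k$ mixture, each of whose experts is a single stored value of the target, with order $k/(1+\frac12+\dots+\frac1k)$. The constant in the error bound is also independent of $n$. The harmonic number is necessary: for $n\ge k$, no choice of prototypes, router and combination rule has order above $(1+o(1))k/\ln k$. The same sharp factor multiplies the order of Taylor experts of any degree. For targets of smoothness $s$, about $\delta^{-1}s\ln s$ active numbers give the optimal exponents of approximation, VC dimension and regression risk up to a factor $1+\delta$, with equally sparse training.
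\end{abstract}

\section{Introduction}

Sparse mixtures of experts separate the size of a model from the cost of using it. A router sends each input to a few experts, and only their parameters are loaded \cite{jacobs,shazeer}. Kratsios, S\'aez de Oc\'ariz Borde, Furuya and Law \cite{ksfl} studied this mechanism through approximation theory. They place $L$ prototypes in the domain, attach a small network to each, and route every input to its nearest prototype. For H\"older targets they quantify how the size of the active expert trades against $L$. The question behind their work is how few parameters must be active if the whole model is to remain efficient.

For Lipschitz targets on $[0,1]^n$, one active number is enough. The value at the nearest point of a grid has error $\mathcal{O}(L^{-1/n})$, and no class of VC dimension $L$ does better. For smoothness $s>1$ the best error is of order $L^{-s/n}$. The standard way to attain it is to load a local polynomial of degree $\lceil s\rceil-1$, whose number of coefficients grows like $n^{\lceil s\rceil-1}$. The dimension therefore returns in the active parameter count. This looks unavoidable, since it takes $n+1$ numbers just to describe an affine function near a point.

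This paper shows that it is avoidable, and finds the true cost. Our router does not select the nearest prototypes. It selects $k$ prototypes lying on a polynomial curve that passes extremely close to the input, and the prediction is a one-dimensional interpolation along that curve. We prove that the least number of stored function values that must be read to obtain order $\rho$ in all dimensions is
\[
(1+o(1))\,\rho\ln\rho .
\]

\paragraph{Summary of Contributions}
Table~\ref{tab:summary} lists the orders for smooth targets, with $H_k=1+\frac12+\dots+\frac1k$. Our \emph{approximation} result (Theorem~\ref{thm:upper}) gives the construction for every smoothness and every expert degree. Our \emph{converse} (Theorem~\ref{thm:lower}) shows that its order is optimal in high dimension, including the leading constant. Our \emph{learning} result (Theorem~\ref{thm:learning}) shows that the mixture can be trained to a nearly minimax rate while touching only $k$ experts per sample.

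\begin{table}[ht]
\centering
\caption{\textbf{Active parameters and approximation order} for smooth targets on $[0,1]^n$. Order $\rho$ means error $\mathcal{O}(L^{-\rho/n})$ with $L$ experts. The first three rows are classical.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Mixture} & \textbf{Numbers read} & \textbf{Order}\\
\midrule
Nearest prototype, constant expert & $1$ & $1$\\
Linear interpolation on simplices & $n+1$ & $2$\\
Nearest prototype, expert of degree $\mu-1$ & $\binom{n+\mu-1}{n}$ & $\mu$\\
\midrule
Top-$k$, constant experts & $k$ & $k/H_k$\\
Top-$k$, experts of degree $\mu-1$ & $k\binom{n+\mu-1}{n}$ & $\mu k/H_k$\\
Best possible with these experts, $n\ge k$ & $k\binom{n+\mu-1}{n}$ & $(1+o(1))\mu k/\ln k$\\
\bottomrule
\end{tabular}
\end{table}

For instance, $13/H_{13}>4$. In the dimension $n=768$ used in the experiments of \cite{ksfl}, thirteen stored values therefore have a higher asymptotic order than one cubic expert, which has about $7.6\times10^7$ coefficients.

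\section{Related Work}

\textbf{Foundations of MoEs.}
Approximation rates for dense mixtures go back to \cite{zeevi}. Sparse routing has been analysed for H\"older and Lipschitz targets \cite{ksfl,baykal}, for targets on manifolds or with compositional structure \cite{wange}, and for constant experts through quantization theory \cite{dar}. Those constructions route by locality. Recent statistical analyses of top-$k$ gating include \cite{he,gnr}. Boix-Adsera and Rigollet \cite{br} showed that many small active experts can be far more expressive than a few large ones, for targets that are themselves MoE layers. We determine the benefit of $k$ active experts on the classical smoothness classes.

\textbf{Interpolation and Lookup Tables.}
For schemes obtained by dilating a fixed stencil, high order is tied to exact reproduction of polynomials \cite{sf}. Our stencils change shape with $L$ and reproduce polynomials only approximately. The closest precedent that we know is in computer arithmetic. Bipartite and multipartite tables \cite{dsm,ddt} evaluate a univariate function by adding entries addressed by different groups of input digits, and two such tables already beat one. To our knowledge, neither arbitrarily high order with a dimension-free number of reads nor a matching converse has been established before.

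\textbf{Polynomial Evaluation and Coding.}
Two of our tools come from elsewhere. Treating digits as the coefficients of a polynomial is the idea of Toom multiplication \cite{toom}. Recovering a multivariate polynomial along a curve through tabulated points is used over finite fields in \cite{bkw,bgkm}. Our construction is a real-variable version, in which the degree of the curve increases as the digits become less significant. Harmonic sums, and their proof by subset entropy inequalities, occur in priority encoding and multilevel diversity coding \cite{pet,ryh}. Our converse shows that every accurate router is approximately such a code for the digits of its input, and then adapts that argument.

\paragraph{Paper Overview.}
Section~\ref{s:prelim} defines the model and Section~\ref{s:main} states the results. Section~\ref{s:overview} describes the construction and states the four lemmas behind the two main theorems. All proofs are in Appendix~\ref{a:proofs}.

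\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $Q=[0,1]^n$. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|_2$. The derivative $D^jf(x)$ is viewed as a $j$-linear form, with the operator norm induced by $|\cdot|$. We abbreviate $D^jf(x)[v,\dots,v]$ to $D^jf(x)[v^j]$.

\subsection{Background}

\paragraph{Smoothness classes}
Let $s>0$ and $r=\lceil s\rceil-1$. The class $\F^s$ consists of the $r$ times differentiable functions $f:Q\to\R$ such that
\[
\|D^jf(x)\|\le1\quad(0\le j\le r),\qquad \|D^rf(x)-D^rf(y)\|\le|x-y|^{s-r}
\]
for all $x,y\in Q$. These classes decrease as $s$ increases. If $P$ is the Taylor polynomial of degree $r$ of $f\in\F^s$ at $c\in Q$, then
\begin{equation}\label{eq:taylor}
\|D^j(f-P)(y)\|\le|y-c|^{s-j}\qquad(y\in Q,\ 0\le j\le r).
\end{equation}
For an integer $1\le\mu\le s$, the \emph{jet} $J_\mu f(p)=(D^jf(p))_{j<\mu}$ lists the Taylor coefficients of degree less than $\mu$. In particular $J_1f(p)=f(p)$.

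\paragraph{Entropy}
For finitely valued random variables $A_1,\dots,A_k,Z$ and $G\subseteq[k]$, put $A_G=(A_j)_{j\in G}$. Let $\Ent$ denote Shannon entropy. We use Shearer's inequality \cite{shearer} in the following form. If $G'$ is a random subset of $G$ containing each element with probability $\theta$, then
\begin{equation}\label{eq:shearer}
\E\,\Ent(A_{G'}\mid Z)\ge\theta\,\Ent(A_G\mid Z),
\end{equation}
where $\E$ averages over the subset.

\subsection{Definition: Top-$k$ Prototype Mixtures}

\begin{definition}[Prototype Mixtures]\label{def:mixture}
A \emph{$(k,\mu,L)$-mixture} consists of prototypes $p_1,\dots,p_L\in Q$, a router $A=(A_1,\dots,A_k):Q\to[L]^k$, and a combination rule $\Psi$, all independent of the target. Given a target $f$, expert $i$ stores $J_\mu f(p_i)$, and the prediction is
\[
\hat f(x)=\Psi\big(x;\,J_\mu f(p_{A_1(x)}),\dots,J_\mu f(p_{A_k(x)})\big).
\]
No regularity is required of $A$ or $\Psi$. The mixture is \emph{linear} if $\Psi(x;\cdot)$ is linear for every $x$.
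\end{definition}

The \emph{error} of a mixture on $\F^s$ is $\sup_{f\in\F^s}\sup_{x\in Q}|f(x)-\hat f(x)|$. Let $\mathcal{E}_L$ be the infimum of this error over all $(k,\mu,L)$-mixtures. The \emph{optimal order} is
\[
\rho^\star_n(k,\mu,s)=\limsup_{L\to\infty}\frac{n\ln(1/\mathcal{E}_L)}{\ln L}.
\]
As in \cite{ksfl}, the active parameters are those of the selected experts, and the cost of routing is reported separately.

\section{Main Results}\label{s:main}

We begin with the construction. Its order depends on the smoothness $s$, the expert size $\mu$ and the number $k$ of active experts, and it does not depend on $n$.

\begin{theorem}[Trade-Off: No.\ Active Experts vs.\ Approximation Order]\label{thm:upper}
Let $k\ge2$ and $\mu\ge1$ be integers, let $\mu\le s\le\mu k$, and define $\rho$ by
\begin{equation}\label{eq:rho}
\frac1\rho=\frac1s+\frac{\ln(s/\mu)}{\mu k}.
\end{equation}
There is a constant $C=C(k,\mu,s)$ such that, for all $n,L\ge1$, some linear $(k,\mu,L)$-mixture has error at most $CL^{-\rho/n}$ on $\F^s$. If $s=\mu k$, this also holds with $\rho=\mu k/H_k$.

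When $\mu=1$, the prediction has the form
\begin{equation}\label{eq:scalar}
\hat f(x)=\sum_{j=1}^kw_j\,f(p_{A_j(x)}),
\end{equation}
where the weights do not depend on $x$, and $\sum_j|w_j|\le W$ for a constant $W=W(k)\ge1$.
\end{theorem}

The next theorem shows that the logarithmic loss is intrinsic.

\begin{theorem}[Optimality of the Order]\label{thm:lower}
There is a sequence $\delta_k\to0$ such that, for all $k\ge2$, $\mu\ge1$ and $s\ge\mu$:
\begin{itemize}
\item[(i)] $\rho^\star_n(k,\mu,s)\le\min\{s,\mu k\}$ for every $n\ge1$;
\item[(ii)] $\rho^\star_n(k,\mu,s)\le(1+\delta_k)\,\mu k/\ln k$ for every $n\ge k$.
\end{itemize}
\end{theorem}

Since $\ln(s/\mu)\le\ln k$ in \eqref{eq:rho}, and $H_k\le1+\ln k$, the two theorems combine as follows.

\begin{corollary}[The $k/\ln k$ Law]\label{cor:law}
For $n\ge k\ge3$ and $s\ge\mu$,
\[
\frac12\min\Big\{s,\frac{\mu k}{\ln k}\Big\}\le\rho^\star_n(k,\mu,s)\le(1+o(1))\min\Big\{s,\frac{\mu k}{\ln k}\Big\}.
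\]
If $s\ge\mu k$, then $\rho^\star_n(k,\mu,s)=(1+o(1))\,\mu k/\ln k$. Here $o(1)\to0$ as $k\to\infty$, uniformly in $n$, $\mu$ and $s$.
\end{corollary}

One might store numbers other than values of the target, such as local averages or fitted coefficients. In high dimension this can improve the order of a linear mixture by at most a logarithmic factor.

\begin{proposition}[Arbitrary Scalar Experts]\label{prop:general}
Let $k\le n$, and let $g_1,\dots,g_L:Q\to\R$ be gates of which at most $k$ are nonzero at each point. Suppose every $f\in\F^s$ is within uniform distance $\varepsilon$ of a linear combination of the gates. Then $\varepsilon\ge c(n)L^{-k/(n-k+1)}$, with $c(n)>0$. In particular, the order is at most $2k$ when $n\ge2k$.
\end{proposition}

\subsection{Discussion}

\textbf{Equal Gates Suffice.}
The weights in \eqref{eq:scalar} may be negative. If we keep a separate pool of experts for each $j$ and store $kw_jf(p)$ in it, the prediction becomes the plain average of $k$ constant experts out of $kL$.

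\textbf{Routing Cost.}
Our router has no trained parameters and stores no list of prototypes. It extracts $\mathcal{O}(\log(1/\varepsilon))$ bits from each input coordinate and computes the $k$ addresses with $\mathcal{O}(n)$ arithmetic operations, where the implied constants depend on $k$, $\mu$ and $s$. In this respect it resembles hash routing \cite{roller}.

\textbf{Numerical Precision.}
The super-expressive networks discussed in \cite{ksfl} also have few active parameters, but their VC dimension is infinite. In \eqref{eq:scalar}, changing every stored value by $\varepsilon$ changes the output by at most $W\varepsilon$. Each expert thus needs only $\log_2(1/\varepsilon)+\mathcal{O}(1)$ bits.

\subsection{Application: Generalization with Sparse Training}

Take $\mu=1$, keep the router and weights of \eqref{eq:scalar}, and let the stored values be trainable. With $e_1,\dots,e_L$ the standard basis of $\R^L$, this gives
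\[
\hat f_\theta(x)=\langle\theta,\psi(x)\rangle,\qquad\psi(x)=\sum_{j=1}^kw_je_{A_j(x)},\qquad\theta\in\R^L.
\]
Let $(X_t,Y_t)_{t\le N}$ be independent copies of $(X,f(X)+\xi)$. The law of $X$ on $Q$ is arbitrary, and we assume $\E[\xi\mid X]=0$ and $\E[\xi^2\mid X]\le1$. Run one pass of averaged stochastic gradient descent from $\theta_0=0$:
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-W^{-2}\big(\hat f_{\theta_{t-1}}(X_t)-Y_t\big)\psi(X_t),\qquad\bar\theta=\frac1N\sum_{t=0}^{N-1}\theta_t.
\end{equation}
Since $\bar\theta=\sum_{t=1}^N(1-t/N)(\theta_t-\theta_{t-1})$, both the iterate and the average can be maintained by touching only $k$ experts per sample.

\begin{theorem}[VC Dimension and Risk]\label{thm:learning}
Let $k,s,\rho$ be as in Theorem~\ref{thm:upper}, with $\mu=1$. There is $C=C(k,s)$ such that the following hold in every dimension $n$.
\begin{itemize}
\item[(i)] For $0<\varepsilon\le1$ and $L=\lceil(C/\varepsilon)^{n/\rho}\rceil$, the class $\{\hat f_\theta\}$ approximates $\F^s$ uniformly to accuracy $\varepsilon$ and has VC dimension at most $L$.
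\item[(ii)] For $L=\lceil N^{n/(2\rho+n)}\rceil$ and every $f\in\F^s$,
\[
\E\big(\hat f_{\bar\theta}(X)-f(X)\big)^2\le C\,N^{-2\rho/(2\rho+n)}.
\]
\end{itemize}
\end{theorem}

If $k\ge\max\{2,s,\delta^{-1}s\ln s\}$, then $\rho\ge s/(1+\delta)$. For comparison, every class that approximates $\F^s$ to accuracy $\varepsilon$ has VC dimension $\Omega(\varepsilon^{-n/s})$ \cite{yarotsky}, and the minimax risk is of order $N^{-2s/(2s+n)}$ \cite{stone}. Both exponents are approached with a number of active parameters that is independent of the dimension, the accuracy and the sample size.

\section{Overview of Derivation}\label{s:overview}

\subsection{Routing Along a Curve of Digits}

\begin{example}[Two Experts]
Expand the input in a large base $R$ as $x=\sum_{\ell\ge1}x_\ell R^{-\ell}$, with digit vectors $x_\ell\in\{0,\dots,R-1\}^n$, and put
\[
\gamma(T)=x_1R^{-1}+x_2R^{-2}+(x_3+x_4T)R^{-3}.
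\]
Both $\gamma(0)$ and $\gamma(1)$ lie on the grid of mesh $h=R^{-3}$, and they are at most $R^{-2}$ apart. The point $\gamma(1/R)$ is within $R^{-4}$ of $x$. Away from the boundary, linear interpolation between these two grid points therefore has error $\mathcal{O}(R^{-4})=\mathcal{O}(h^{4/3})$ on $\F^2$, in any dimension. Note that $4/3=2/H_2$.
\end{example}

In the example, two digits of the input cost only one digit in the address of each prototype. In general, a block of $b$ digits will cost one, and less significant digits can be placed in longer blocks.

Fix an integer $q\ge1$. Put $M=kq$ and $\ell_0=\lceil M\mu/s\rceil$, so that $q\le\ell_0\le M$. The \emph{level} of a position $\ell\in[M]$ is $\lceil\ell/q\rceil\in[k]$. We partition $[M]$ into \emph{blocks}. Each position $\ell\le\ell_0$ is a block by itself. The remaining positions of level $b$ are cut into consecutive blocks of length $b$, the last of which may be shorter. Let $B$ be the number of blocks.

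\begin{lemma}[Number of Blocks]\label{lem:blocks}
For either value of $\rho$ in Theorem~\ref{thm:upper}, there is $q=q(k,\mu,s)$ such that $M\mu/B\ge\rho$.
\end{lemma}

Let $\beta(\ell)$ be the first position of the block containing $\ell$, and let $a(\ell)=\ell-\beta(\ell)$. The \emph{digit curve} of $x$ is
\begin{equation}\label{eq:curve}
\gamma(T)=\sum_{\ell=1}^Mv_\ell\,T^{a(\ell)},\qquad v_\ell=R^{-\beta(\ell)}x_\ell.
\end{equation}
After a reflection that keeps the curve inside $Q$, the router selects the points $\gamma(t_j)$, where $t_j=(j-1)/(k-1)$ for $j\in[k]$.

\begin{lemma}[Interpolation Along the Digit Curve]\label{lem:curve}
For every integer $R\ge4k$ and every $n$, there is a linear mixture with $k$ active experts and at most $(2k^{k+1}R)^{Bn}$ prototypes whose error on $\F^s$ is at most $C(k,\mu,s,q)R^{-M\mu}$. For $\mu=1$ it has the form \eqref{eq:scalar}.
\end{lemma}

\subsection{Why the Logarithm Is Necessary}

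For a nonempty $G\subseteq[k]$, let $d_G(x)$ be the Euclidean distance from $x$ to the affine hull of $\{p_{A_j(x)}:j\in G\}$. Testing a mixture on products of affine functions shows that these distances cannot all be large.

\begin{lemma}[Accuracy Forces Flat Groups]\label{lem:flat}
There is $C_0=C_0(n,k,\mu,s)$ with the following property. If a $(k,\mu,L)$-mixture has error at most $\varepsilon$ on $\F^s$, then for every $x\in Q$ and every partition $\mathcal{P}$ of $[k]$,
\[
\prod_{G\in\mathcal{P}}d_G(x)^\mu\le C_0\,\varepsilon.
\]
\end{lemma}

Suppose the order is $\mu\kappa$, and split the active experts into $m$ groups. Some group then has an affine hull passing within about $L^{-\kappa/(mn)}$ of $x$. That hull has small dimension compared with $n$, so the addresses in the group nearly determine the first $(\kappa/m)\log_2L$ bits of $x$. A concentration argument transfers this conclusion from some group to a typical group. These bits are therefore stored about $m$ times among the $k$ addresses. The addresses hold only $k\log_2L$ bits in total, which suggests
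\[
k\gtrsim\sum_{m\le k}m\Big(\frac\kappa m-\frac\kappa{m+1}\Big)\approx\kappa\ln k.
\]
The last lemma is the rigorous form of this count.

\begin{lemma}[Entropy Cost of Flat Groups]\label{lem:entropy}
There is a sequence $\delta_k\to0$ with the following property. Let $n\ge k\ge2$ and $0<\kappa\le k$. Suppose that, for infinitely many $L$, there are $L$ prototypes and a router such that
\begin{equation}\label{eq:flat}
\prod_{G\in\mathcal{P}}d_G(x)\le L^{-\kappa/n}
\end{equation}
for all $x\in Q$ and all partitions $\mathcal{P}$ of $[k]$. Then $\kappa\le(1+\delta_k)k/\ln k$.
\end{lemma}

\section{Conclusion}

High-order approximation does not require large experts. In every dimension, activating $k$ prototypes in place of one multiplies the order by at least $k/H_k$. In high dimension no prototype mixture does asymptotically better. The resulting models are linear in their parameters and can be trained with updates as sparse as their predictions.

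\section*{Limitations and Future Work}

The constants are independent of $n$ but grow rapidly with $k$, so the results concern exponents and make no claim at practical model sizes. The total number of experts remains exponential in $n$, as it must for these classes. Our router is discontinuous, and the converses do not cover routers that depend on the target. Three gaps remain open: the factor $2$ in Corollary~\ref{cor:law} when $s$ is comparable to $\mu k/\ln k$; the factor $H_k$ when $n\ge2$ is fixed and $k\to\infty$; and the logarithmic factor for the arbitrary scalar experts of Proposition~\ref{prop:general}.

\appendix
\section{Appendix: Proofs}\label{a:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
If $s=\mu$, then $B=M$ and $\rho=\mu$, so any $q$ works. Let $s>\mu$. Beyond position $\ell_0$, each level has at most one short block. Hence
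\[
B\le\ell_0+\sum_{\ell_0<\ell\le M}\frac1{\lceil\ell/q\rceil}+k.
\]
We have $\lceil kt\rceil=\lceil\ell/q\rceil$ for $(\ell-1)/M<t\le\ell/M$, and therefore
\[
\frac BM\le\frac\mu s+\int_{\mu/s}^1\frac{dt}{\lceil kt\rceil}+\frac{k+1}M.
\]
The integral is strictly smaller than $k^{-1}\ln(s/\mu)$. Thus $B/M\le\mu/\rho$ for large $q$, with $\rho$ given by \eqref{eq:rho}.

If $s=\mu k$, take $q=k!$. Then $\ell_0=q$ and level $b$ has exactly $q/b$ blocks. So $B=qH_k$ and $M\mu/B=\mu k/H_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
Constants $C$ depend only on $k,\mu,s,q$. The reflections of $Q$ in its coordinate midplanes preserve $\F^s$. It therefore suffices to treat $x\in[0,\frac12]^n$, at the cost of a factor $2^n$ in the number of prototypes. Write
\[
x=\sum_{\ell=1}^Mx_\ell R^{-\ell}+\eta,\qquad x_\ell\in\{0,\dots,R-1\}^n,\quad\eta\in[0,R^{-M})^n,
\]
and define $\gamma$ by \eqref{eq:curve}. Then $\gamma(1/R)=x-\eta$.

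\medskip\noindent\textbf{Step 1 -- Size of the Curve.}
If $\ell$ has level $b$, then $a(\ell)\le b-1$ and $\beta(\ell)-1\ge(b-1)q$. Hence
\begin{equation}\label{eq:graded}
|v_\ell|\le R^{1-\beta(\ell)}\le R^{-q\,a(\ell)}.
\end{equation}
The positions $\ell\le\ell_0$ contribute a constant $c=\sum_{\ell\le\ell_0}x_\ell R^{-\ell}\in[0,\frac12]^n$ to $\gamma$. Every other block starts after $\ell_0$ and has length at most $k$, so
\begin{equation}\label{eq:small}
\sum_{\ell>\ell_0}|v_\ell|\le k\sum_{\beta>\ell_0}R^{1-\beta}\le2kR^{-\ell_0}\le\tfrac12.
\end{equation}
The vectors $v_\ell$ have nonnegative entries, so $\gamma([0,1])\subseteq Q$. By \eqref{eq:small}, the polynomial $\gamma-c$ and all its derivatives are bounded by $CR^{-\ell_0}$ on $[0,1]$.

\medskip\noindent\textbf{Step 2 -- Counting Prototypes.}
Fix $j$, a coordinate, and a block starting at $\beta$. The contribution of this block to that coordinate of $\gamma(t_j)$ is $R^{-\beta}(k-1)^{-(k-1)}$ times an integer in $[0,k^kR)$. As $x$ varies, $\gamma(t_j)$ therefore takes at most $(k^kR)^{Bn}$ values. We take all these values and their reflections as prototypes. Their number is at most
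\[
k\,2^n(k^kR)^{Bn}\le(2k^{k+1}R)^{Bn}.
\]

\medskip\noindent\textbf{Step 3 -- The Prediction.}
Let $f\in\F^s$. For $0\le i<\mu$, put $f_i(y)=D^if(y)[\eta^i]$ and $F_i=f_i\circ\gamma$. Then $R^{Mi}f_i\in\F^{s-i}$. Since $f\in\F^\mu$, the bound \eqref{eq:taylor} at the point $x-\eta$ gives
\begin{equation}\label{eq:offcurve}
\Big|f(x)-\sum_{i<\mu}\frac{F_i(1/R)}{i!}\Big|\le R^{-M\mu}.
\end{equation}
Let $\mathcal{I}_\nu F$ be the Hermite interpolant of $F$ with multiplicity $\nu$. This is the polynomial of degree less than $k\nu$ whose derivatives of order less than $\nu$ agree with those of $F$ at $t_1,\dots,t_k$. Define
\[
\hat f(x)=\sum_{i<\mu}\frac{(\mathcal{I}_{\mu-i}F_i)(1/R)}{i!}.
\]
By the chain rule, the derivatives of $F_i$ of order less than $\mu-i$ at $t_j$ are linear functions of $J_\mu f(\gamma(t_j))$, with coefficients depending only on $x$. So this is a linear mixture.

For $\mu=1$ we obtain \eqref{eq:scalar}, where $w_j$ is the $j$th Lagrange basis polynomial evaluated at $1/R$. These weights are independent of $x$ and bounded in terms of $k$.

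\medskip\noindent\textbf{Step 4 -- The Interpolation Error.}
Fix $i$, put $\nu=\mu-i$, and let $\|F\|_*=\max_{j<\nu}\sup_{[0,1]}|F^{(j)}|$. The operator $\mathcal{I}_\nu$ fixes polynomials of degree less than $k\nu$, and $\sup_{[0,1]}|\mathcal{I}_\nu F|\le C\|F\|_*$. In view of \eqref{eq:offcurve}, it suffices to find a polynomial $\Pi$ of degree less than $k\nu$ with $\|F_i-\Pi\|_*\le CR^{-M\mu}$.

Let $P$ be the Taylor polynomial of $f_i$ at $c$ of degree $r-i$, where $r=\lceil s\rceil-1\ge\mu-1$. By \eqref{eq:taylor} and Step 1,
\[
\|D^j(f_i-P)(\gamma(T))\|\le CR^{-Mi-\ell_0(s-i-j)}\qquad(0\le j<\nu,\ 0\le T\le1).
\]
In the chain rule for $(f_i-P)\circ\gamma$, this $j$-linear form is applied to $j$ derivatives of $\gamma$, each of size at most $CR^{-\ell_0}$. Using $M\ge\ell_0\ge M\mu/s$, we get
\[
\|F_i-P\circ\gamma\|_*\le CR^{-Mi-\ell_0(s-i)}\le CR^{-\ell_0s}\le CR^{-M\mu}.
\]
Next expand $P\circ\gamma$ by multilinearity. It is a sum of at most $C$ terms
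\[
\frac1{j!}D^jf_i(c)[v_{\ell_1},\dots,v_{\ell_j}]\,T^a,\qquad a=a(\ell_1)+\dots+a(\ell_j)\le rk.
\]
By \eqref{eq:graded}, the coefficient of such a term is at most $R^{-Mi-qa}$ in absolute value. If $a\ge k\nu$, this is at most $R^{-Mi-M\nu}=R^{-M\mu}$. Taking $\Pi$ to be the sum of the terms with $a<k\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $q$ by Lemma~\ref{lem:blocks} and put $R=\lfloor L^{1/(Bn)}/(2k^{k+1})\rfloor$. If $R\ge4k$, Lemma~\ref{lem:curve} uses at most $L$ prototypes and has error at most $CL^{-M\mu/(Bn)}\le CL^{-\rho/n}$. If $R<4k$, then $L^{1/n}<(8k^{k+2})^B$. The zero prediction has error $1$, which is then at most $CL^{-\rho/n}$. In both cases $C$ is independent of $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix $x$ and $\mathcal{P}$. For each $G\in\mathcal{P}$ choose an affine function $\lambda_G$ with $\|\nabla\lambda_G\|_2\le1$ that vanishes at $p_{A_j(x)}$ for all $j\in G$ and satisfies $\lambda_G(x)=d_G(x)$. The polynomial $\varphi=\prod_G\lambda_G^\mu$ has degree at most $\mu k$ and is bounded by $n^{\mu k/2}$ on $Q$. By equivalence of norms on such polynomials, $\pm\varphi/C_0\in\F^s$ for some $C_0=C_0(n,k,\mu,s)$.

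The jets $J_\mu\varphi$ vanish at all $k$ active prototypes. The two targets $\pm\varphi/C_0$ therefore receive the same prediction at $x$, and so $\varphi(x)/C_0\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Fix $n,k,\kappa$ and let $L\to\infty$ along the given sequence. The symbol $o(1)$ refers to this limit. Entropies are taken in base $L$, so each address has entropy at most $1$.

\medskip\noindent\textbf{Step 1 -- A Random Input.}
For $m\in[k]$, let $h_m$ be the power of two with $\frac12L^{-\kappa/(mn)}<h_m\le L^{-\kappa/(mn)}$. Call a nonempty $G\subseteq[k]$ \emph{$m$-good at $x$} if $d_G(x)\le L^{-\kappa/(mn)}$. By \eqref{eq:flat}, every partition of $[k]$ into at most $m$ parts has a part that is $m$-good at $x$.

Consider the centres $x$ of the dyadic subcubes of $Q$ of side $h_1$. Classify them by the set of pairs $(G,m)$ such that $G$ is $m$-good at $x$. There are at most $2^{k2^k}$ classes. Let $X$ be uniform on a largest class, and write $A_j=A_j(X)$. Being $m$-good is now a nonrandom property of $G$.

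Let $Z_m$ be the dyadic cube of side $h_m$ containing $X$. Then $Z_m$ determines $Z_{m'}$ for $m'\ge m$. It takes at most $h_m^{-n}$ values, each with probability at most $2^{k2^k}h_m^n$. Hence
\begin{equation}\label{eq:HZ}
\Ent(Z_m)=\frac\kappa m+o(1).
\end{equation}
If $G$ is $m$-good, then $A_G$ determines an affine subspace of dimension less than $|G|$ within distance $2h_m$ of $X$. The $2h_m$-neighbourhood of such a subspace meets at most $C(n)h_m^{-|G|}$ dyadic subcubes of $Q$ of side $h_m$. Thus
\begin{equation}\label{eq:good}
F_m(G):=\Ent(Z_m\mid A_G)-\frac{\kappa|G|}{mn}\le o(1)\qquad\text{for every $m$-good }G.
\end{equation}

\medskip\noindent\textbf{Step 2 -- From Some Group to a Typical Group.}
Let $\mathbf{G}_m$ contain each element of $[k]$ independently with probability $1/m$. Below, $\E$ averages over this set. It has the law of any one colour class in a uniformly random $m$-colouring of $[k]$. Some class is always $m$-good, so $\mathbf{G}_m$ is $m$-good with probability at least $1/m$.

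The function $F_m$ is defined on all subsets of $[k]$. Adding one element changes it by at most $1+\kappa/(mn)\le2$. Reveal the indicators $\chi_1,\dots,\chi_k$ of $\mathbf{G}_m$ in order. The martingale differences of $F_m(\mathbf{G}_m)$ have the form $(\chi_j-1/m)c_j$, where $c_j$ depends on the earlier indicators and $|c_j|\le2$. They are bounded by $2$ and have conditional variance at most $4/m$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\exp\big(t\,[\E F_m(\mathbf{G}_m)-F_m(\mathbf{G}_m)]\big)\le\exp(4t^2k/m)\qquad(0<t\le\tfrac12).
\]
Restricting the left side to good sets and using \eqref{eq:good} gives
\[
\E F_m(\mathbf{G}_m)\le\frac{\ln k}t+\frac{4tk}m+o(1).
\]
For $m\le k/\ln k$ we may take $t=\frac12\sqrt{m\ln k/k}$. As $\E|\mathbf{G}_m|=k/m$ and $k\le n$, we conclude that
\begin{equation}\label{eq:typical}
m\,\E\,\Ent(Z_m\mid A_{\mathbf{G}_m})\le4\sqrt{km\ln k}+\frac\kappa m+o(1).
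\end{equation}

\medskip\noindent\textbf{Step 3 -- Comparing Two Scales.}
Put $\Phi_m=m\,\E\,\Ent(A_{\mathbf{G}_m}\mid Z_m)$. Subadditivity gives $0\le\Phi_m\le k$. Let $m<m'\le k$. The set $\mathbf{G}_{m'}$ can be obtained from $\mathbf{G}_m$ by keeping each element with probability $m/m'$. By \eqref{eq:shearer},
\[
\Phi_{m'}\ge m\,\E\,\Ent(A_{\mathbf{G}_m}\mid Z_{m'}).
\]
Since $Z_m$ determines $Z_{m'}$, the symmetry of conditional mutual information gives, for every $G$,
\begin{align*}
\Ent(A_G\mid Z_{m'})-\Ent(A_G\mid Z_m)&=\Ent(Z_m\mid Z_{m'})-\Ent(Z_m\mid Z_{m'},A_G)\\
&\ge\Ent(Z_m)-\Ent(Z_{m'})-\Ent(Z_m\mid A_G).
\end{align*}
Combining these bounds with \eqref{eq:HZ} and \eqref{eq:typical}, we obtain for $m\le k/\ln k$
\begin{equation}\label{eq:increment}
\Phi_{m'}-\Phi_m\ge\kappa\Big(1-\frac m{m'}\Big)-\frac\kappa m-4\sqrt{km\ln k}-o(1).
\end{equation}

\medskip\noindent\textbf{Step 4 -- Summing over Scales.}
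Fix an integer $b\ge2$, and define $m_0=b^2$ and $m_{i+1}=\lceil(1+1/b)m_i\rceil$. Let $I$ be the first index with $m_I>k/\ln^2k$. For $k$ large in terms of $b$, we have $I\ge1$ and $m_I\le k$. Since
\[
1+\frac1b\le\frac{m_{i+1}}{m_i}\le1+\frac1b+\frac1{b^2},
\]
we have
\[
1-\frac{m_i}{m_{i+1}}\ge\frac1{b+1},\qquad I\ge\frac{b^2}{b+1}\ln\frac k{b^2\ln^2k}.
\]
Summing geometric series gives $\sum_{i<I}1/m_i\le1$ and $\sum_{i<I}4\sqrt{km_i\ln k}\le C_b\,k/\sqrt{\ln k}$, where $C_b$ depends only on $b$. Add \eqref{eq:increment} over the pairs $(m_i,m_{i+1})$ with $i<I$, and let $L\to\infty$. The result is
\[
\kappa\left(\frac{b^2}{(b+1)^2}\ln\frac k{b^2\ln^2k}-1\right)\le k\Big(1+\frac{C_b}{\sqrt{\ln k}}\Big).
\]
This inequality does not involve $n$. Let $\kappa_k\le k$ be the supremum of the admissible $\kappa$ over all $n\ge k$. Then $\limsup_{k\to\infty}\kappa_k\ln k/k\le(1+1/b)^2$. Since $b$ is arbitrary, the lemma follows.
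\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Consider a mixture with error $\varepsilon$, and put $h=\frac13L^{-1/n}$. By comparing volumes, some $x\in Q$ satisfies $|x-p_i|\ge h$ for all $i$. Lemma~\ref{lem:flat}, applied to the partition into singletons, gives $h^{\mu k}\le C_0\varepsilon$.

Next let $\chi$ be a smooth function supported in $(-1,1)^n$ with $\chi(0)=1$. For a small $c=c(n,s)>0$, the functions $\pm ch^s\chi((\cdot-x)/h)$ belong to $\F^s$ and have zero jets at all prototypes. Hence $ch^s\le\varepsilon$. These two bounds prove (i).

(ii) Let $0<\kappa<\rho^\star_n(k,\mu,s)/\mu$. By (i), $\kappa\le k$. By the definition of $\rho^\star_n$, for infinitely many $L$ there is a mixture with error at most $L^{-\mu\kappa/n}/C_0$. Lemma~\ref{lem:flat} then gives \eqref{eq:flat}, and Lemma~\ref{lem:entropy} gives $\kappa\le(1+\delta_k)k/\ln k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

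\begin{proof}
The constant $1$ and the $n$ coordinate functions belong to $\F^s$. Collect their coefficients on the gate $g_i$ into a vector $u_i\in\R^{n+1}$. Then $|(1,x)-\sum_ig_i(x)u_i|\le\varepsilon$ for all $x\in Q$. The set
\[
K=\{t(1,x):\tfrac12\le t\le1,\ x\in Q\}
\]
is thus covered by the $\varepsilon$-neighbourhoods of at most $L^k$ linear subspaces of dimension $k$. It has positive volume, and each neighbourhood meets it in volume at most $C(n)\varepsilon^{n+1-k}$. Hence $L^k\varepsilon^{n+1-k}$ is bounded below by a positive constant depending only on $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}

The analysis of \eqref{eq:sgd} follows the standard treatment of averaged least mean squares \cite{bm,jain}. We include it to account for the approximation error.

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}, because the VC dimension of a linear space of functions is at most its dimension.

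For (ii), put $\tau=W^{-2}$, $\psi_t=\psi(X_t)$, $\Sigma=\E\,\psi_t\psi_t^\top$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. Note that $\tau\|\psi_t\|_2^2\le1$. Let $\theta^*=(f(p_i))_{i\le L}$. Then $\|\theta^*\|_2^2\le L$, and $\sup_Q|f-\hat f_{\theta^*}|\le\varepsilon:=CL^{-\rho/n}$. By linearity, $\theta_t=\theta_t'+\theta_t''$, where $\theta'$ and $\theta''$ follow \eqref{eq:sgd} with labels $f(X_t)$ and $\xi_t$ respectively.

\medskip\noindent\textbf{Step 1 -- Noiseless Labels.}
Put $u_t=\langle\theta'_{t-1}-\theta^*,\psi_t\rangle$ and $z_t=f(X_t)-\hat f_{\theta^*}(X_t)$. Then
\[
\|\theta'_t-\theta^*\|_2^2-\|\theta'_{t-1}-\theta^*\|_2^2\le-2\tau u_t(u_t-z_t)+\tau(u_t-z_t)^2=\tau(z_t^2-u_t^2).
\]
Summing gives $\sum_{t\le N}u_t^2\le W^2L+N\varepsilon^2$. Since $\E u_t^2=\E\|\theta'_{t-1}-\theta^*\|_\Sigma^2$, convexity yields
\[
\E\|\bar\theta'-\theta^*\|_\Sigma^2\le W^2L/N+\varepsilon^2.
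\]

\medskip\noindent\textbf{Step 2 -- Pure Noise.}
Let $K_t=\E\,\theta''_t\theta_t''^{\top}$. We claim that $K_t\preceq\tau\,\mathrm{Id}$, which holds for $t=0$. If it holds for $t-1$, then the noise assumptions and $(\mathrm{Id}-\tau\psi_t\psi_t^\top)^2\preceq\mathrm{Id}-\tau\psi_t\psi_t^\top$ give
\[
K_t\preceq\tau(\mathrm{Id}-\tau\Sigma)+\tau^2\Sigma=\tau\,\mathrm{Id}.
\]
Moreover $\E[\theta''_{t+j}\mid\theta''_t]=(\mathrm{Id}-\tau\Sigma)^j\theta''_t$, so
\[
0\le\E\langle\theta''_{t+j},\Sigma\theta''_t\rangle=\operatorname{tr}\big(\Sigma(\mathrm{Id}-\tau\Sigma)^jK_t\big)\le\tau\operatorname{tr}\big(\Sigma(\mathrm{Id}-\tau\Sigma)^j\big).
\]
The right side sums to at most $L$ over $j\ge0$. Hence $\E\|\bar\theta''\|_\Sigma^2\le2L/N$.

Together, the two steps bound the risk by $6\varepsilon^2+3(W^2+2)L/N$. Substituting the value of $L$ proves (ii).
\end{proof}

\end{document}
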